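# Personalization Removes the Cost of Privacy at a Quadratic Storage Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A single model in $\mathbb R^d$, trained by $N$ users under user-level differential privacy, has worst-case excess risk of order $\sqrt{d\log(1/\delta)}/(N\epsilon)$, however many samples each user has. Bietti et al. (2022) showed that local models can absorb this cost, using an algorithm that stores $d$ personal parameters for every user. We determine how far this storage can be reduced when users share an optimal model.

The threshold is $d\min\{N,d/\epsilon\}$ personal bits in total. Above it, the cost of privacy decays faster than any polynomial in the storage. A factor $d^\gamma$ below it, for any fixed $\gamma>0$, the full cost remains. The lower bound covers all personalization architectures, including those learned from the data, and lets each user choose how much to personalize. Its proof uses a tree of hidden ellipsoids to force nearly $d/\epsilon$ users to store $\Omega(d)$ bits each.

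## 1. Introduction

Parameters that never leave a user's device need no privacy noise. Bietti, Wei, Dudík, Langford and Wu (2022) built on this observation with PPSGD, an algorithm in which user $i$ predicts with $w+\theta_i$, the sum of a private global model and a local offset.

Suppose that the losses are convex, $G$-Lipschitz and $L$-smooth, and that all users share a minimizer of norm at most $B$. With $n$ samples per user and no local offsets, their excess risk bound is of order

$$
\frac{LB^2}{n}+\frac{GB}{\sqrt{Nn}}+\frac{GB\sqrt{d\log(1/\delta)}}{N\epsilon}. \tag{1}
$$

The last term does not decrease with $n$. It shrinks as PPSGD shifts learning towards the offsets, and it disappears under purely local learning.

This remedy stores $Nd$ personal parameters for a problem that, without privacy, needs none. Cheaper forms of personalization include user embeddings, small adapters, and a choice among clustered models. One could also give a local model only to users who need one, in the spirit of the closing question of Bietti et al. about adapting the level of personalization. We therefore ask:

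**How much personalization does it take to reduce the cost of privacy?**

Let $C_{\rm priv}(S)$ be the minimax excess risk that remains as $n\to\infty$ when users store $S$ bits in total, and let $S^*=d\min\{N,d/\epsilon\}$. For every fixed $\gamma>0$ and polynomially small $\delta$, we prove

$$
C_{\rm priv}(S)\asymp GB\min\Big\{1,\frac{\sqrt{d\log(1/\delta)}}{N\epsilon}\Big\}\quad\text{if } S\lesssim d^{-\gamma}S^*,
\qquad
C_{\rm priv}(S)\le 6GB\,e^{-\frac13\sqrt{S/S^*}}\quad\text{for all } S. \tag{2}
$$

Below the threshold, no form of personalization improves the last term of (1) by more than a constant factor. Above it, that term can be made negligible with an amount of storage that does not grow with $N$.

The upper bound is a short application of the exponential mechanism. Our main contribution is the lower bound. The standard hard instances for private optimization can be repaired with about $d^{3/2}/\epsilon$ personal bits, so reaching $d^2/\epsilon$ requires a new construction.

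## 2. Related Work

**Model personalization.** The closest work is Bietti et al. (2022), which proves upper bounds only. Hu et al. (2021) and Huang et al. (2023) give other jointly private algorithms with shared and personal parameters. Jain et al. (2021) and Snedeker et al. (2025) learn a private embedding with small local models, assuming that the users' optima have low rank. Mansour et al. (2020) study clustered personalization, and Sui et al. (2026) examine empirically how much per-user capacity is needed. We know of no earlier lower bound on the personal storage that privacy requires.

**Privacy.** For a single private model, the last term of (1) is known to be necessary through fingerprinting arguments (Bun et al., 2014; Bassily et al., 2014; Steinke and Ullman, 2015). Arora et al. (2022) treat unconstrained linear predictors. These results correspond to $S=0$.

Aliakbarpour et al. (2024) prove lower bounds for personalized learning in which each user has too few samples to learn alone. Ours holds even when each user knows its own risk function exactly. Epasto et al. (2026) show that user-level privacy can require memory in a different place, the working space of a streaming algorithm.

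**Techniques.** Algorithm 1 uses the exponential mechanism (McSherry and Talwar, 2007), as in the generic private learner of Kasiviswanathan et al. (2008). The lower bound borrows three ideas.

- Replicating users to gain the factor $\sqrt{\log(1/\delta)}$ is due to Steinke and Ullman (2015).
- Lemma A.3 combines a log-Sobolev bound on mutual information (Aras et al., 2019) with a privacy bound on the score, in the spirit of Barnes et al. (2020) and Cai et al. (2023).
- Counting robustly independent vectors near the kernel of a random matrix comes from memory lower bounds for convex optimization (Marsden et al., 2022). Blanchard (2024) uses such arguments recursively.

## 3. Preliminaries

### 3.1 Problem setting

User $i\in[N]$ holds $n$ independent samples from a distribution $P_i$. Each sample $\xi$ specifies a convex, $G$-Lipschitz, $L$-smooth loss $\ell(\cdot,\xi)$ on $\mathbb R^d$. We write $f_i$ for the expected loss of user $i$ and $\hat f_i$ for its empirical loss. Each $f_i$ has a minimizer over $\mathbb R^d$ that lies in the ball $\mathbb B$ of radius $B$.

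As in Bietti et al., an instance is *homogeneous* if one point of $\mathbb B$ minimizes every $f_i$. The distributions $P_i$ may still differ. On such instances, a single non-private model has vanishing excess risk as $n\to\infty$, so any lasting need for personalization is caused by privacy.

### 3.2 User-level privacy and personal storage

A randomized output $O$ is $(\epsilon,\delta)$-differentially private (DP) if

$$
\Pr[O\in E]\le e^\epsilon\Pr[O'\in E]+\delta
$$

for all events $E$, whenever $O'$ is the output after the entire dataset of one user has been replaced. Throughout, $\epsilon\le1$.

**Definition 3.1 (Scheme).** A scheme publishes an $(\epsilon,\delta)$-DP message $O$ and gives each user a binary string $\theta_i$, possibly empty. The model of user $i$ is $v_i=\mathrm{Dec}_i(O,\theta_i)\in\mathbb R^d$, for arbitrary fixed maps $\mathrm{Dec}_i$. The *storage* of the scheme is $\mathbb E\sum_i|\theta_i|$, and its *excess risk* is $\frac1N\sum_i\mathbb E[f_i(v_i)-\min f_i]$.

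The string $\theta_i$ contains all the non-public information used at prediction time. The message $O$ has no size limit. It may contain a training transcript, a learned embedding, or exponentially many models.

If each user computes $\theta_i$ from $O$ and its own data, the scheme is jointly differentially private by the billboard lemma (Hsu et al., 2014). Our algorithm has this form. Our lower bounds hold however the strings are computed.

Finally,

$$
C_{\rm priv}(S)=\limsup_{n\to\infty}\ \inf_{\text{schemes}}\ \sup_{\text{homogeneous instances}}\ \text{excess risk},
$$

where the infimum is over schemes with storage at most $S$ on every homogeneous instance.

## 4. Main Algorithm and Lower Bound

**Upper bound.** Algorithm 1 publishes a model that almost every user accepts. The remaining users learn alone.

> **Algorithm 1: Personalization on demand**
>
> **Input:** resolution $\beta\in(0,1]$.
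>
> 1. Fix a $\beta B$-net $\mathcal N\subset\mathbb B$ of size at most $(3/\beta)^d$. Set $\Delta=\beta GB+2GB(1+\sqrt{2\log N})/\sqrt n$.
> 2. Say that user $i$ *rejects* $w$ if $\hat f_i(w)>\min_{\mathbb B}\hat f_i+\Delta$. Let $\mathrm{rej}(w)$ be the number of such users.
> 3. Publish $w\in\mathcal N$, drawn with probability proportional to $\exp(-\epsilon\,\mathrm{rej}(w)/2)$.
> 4. A user who accepts $w$ uses it and stores nothing. A user who rejects it runs one pass of averaged projected SGD on its own data and stores the index of the nearest net point.

**Theorem 4.1 (Few users need to personalize).** *Algorithm 1 is a scheme with $\delta=0$, and every user satisfies*

$$
\mathbb E f_i(v_i)-\min f_i\le 2\beta GB+O\big(GB\sqrt{\log(eN)/n}\big).
$$

*If all but $N_0$ users share a minimizer in $\mathbb B$, the expected number of users who store anything is at most $N_0+1+2d\log(3/\beta)/\epsilon$. Each of them stores at most $3d\log(3/\beta)$ bits.*

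The algorithm does not need to know $N_0$. All proofs are in Appendix A.

**Lower bound.** Our main result shows that both the number of personalizing users and their storage are nearly optimal. Allow *every* user $cd$ bits, and allow $c\min\{N,d^{1-\gamma}/\epsilon\}$ adaptively chosen users unlimited storage. The cost of privacy is then still that of a single global model.

**Theorem 4.2 (Less personalization does not help).** *For every $\gamma\in(0,1)$ there are $c,C>0$ with the following property. Let $N,n\ge1$, $d\ge C$, $L\ge CGd/B$, and $\exp(-d^{\gamma/2})\le\delta\le\epsilon^2/d^4$. Suppose that a scheme satisfies*

$$
\mathbb E\,\#\{i:|\theta_i|>cd\}\le c\min\{N,\ d^{1-\gamma}/\epsilon\} \tag{3}
$$

*on every homogeneous instance. Then on some homogeneous instance its excess risk is at least*

$$
c\,GB\min\Big\{1,\frac{\sqrt{d\log(1/\delta)}}{N\epsilon}\Big\}.
$$

In the hard instances each $P_i$ is a point mass, so there is no statistical error. The losses $\ell(w+\theta_i,\xi)$ satisfy the assumptions of Bietti et al.

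**Corollary 4.3 (Threshold).** *In the parameter range of Theorem 4.2, both statements in (2) hold, with implicit constants depending only on $\gamma$.*

Indeed, $S\le c^2d^{-\gamma}S^*$ implies (3) by Markov's inequality. The matching upper bound needs no storage: use (1), or output $0$. For the second statement, Algorithm 1 has storage at most $9S^*\log^2(3/\beta)$. Take $\beta=3e^{-\frac13\sqrt{S/S^*}}$, or output $0$ if this exceeds $1$.

**Uniform vs adaptive personalization.** If all users have the same storage limit, Theorem 4.2 shows that this limit must be $\Omega(d)$. The storage of PPSGD is therefore essentially optimal among uniform schemes. Adapting the level of personalization to each user saves a factor of about $N\epsilon/d$ when $N>d/\epsilon$, and no scheme saves polynomially more.

**Why standard instances are not enough.** The following discussion is informal and omits logarithms. Split the coordinates into $J$ blocks of size $m=d/J$. Hide a vector in each block, and give noisy copies of it to $\sqrt m/\epsilon$ users, too few to publish it. This yields the full cost of privacy for every $J$.

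However, each of the $\sqrt{dJ}/\epsilon$ affected users can repair its own block with $m$ bits. The total is $d^{3/2}/(\sqrt J\epsilon)$. To reach $d^2/\epsilon$, we need many small blocks and must make each repair cost $\Omega(d)$ bits.

**Making a small repair expensive.** We place the blocks at the leaves of a tree. Each internal node adds new coordinates and confines the coordinates of its subtree to a secret, very thin ellipsoid. A user who changes its leaf must then compensate at every ancestor.

If the users knew an ellipsoid exactly, they could publish it. Each user therefore receives a different distortion of it. The axis lengths decrease in several moderate steps, so the distortion hides every step while leaving the shortest axes very short.

We show that the points of a private list that lie near such an ellipsoid span few directions in the children's coordinates. They can thus be covered by a much shorter list. Repeating this from the root reduces a list of $e^{\Omega(d)}$ candidate models to one that is too short to contain the leaf's secret.

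## 5. Linear Predictors, Real-Valued Adapters

The running example of Bietti et al. has losses $\ell(y,x^\top v)$. We show that restricting to this model, with $\|x\|\le1$, does not move the threshold at which the cost of privacy starts to vanish.

**Theorem 5.1 (Linear predictors).** *For every $\gamma\in(0,1)$ there are $c,C>0$ with the following property. Take the parameter range of Theorem 4.2, with $N\ge d/\epsilon$. If a scheme satisfies (3) on all homogeneous instances with linear predictors, then its excess risk on one of them is at least $c\,GB/(N\epsilon)$.*

By contrast, $d^{2+\gamma}/\epsilon$ bits reduce the cost to $6GB\exp(-d^{\gamma/2}/3)$.

**Real-valued adapters.** Finite precision is not the source of these lower bounds. Both remain true if the users not counted in (3) instead choose any point $w+A\theta_i$, where $w$ and $A$ are part of $O$ and $\theta_i$ has at most $cd/\log d$ real coordinates. See the end of Appendix A.3.

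## 6. Discussion and Conclusion

In the worst case, the benefit of personalization for privacy appears abruptly. About $\min\{N,d/\epsilon\}$ users must hold local models of nearly full size, and once they do, no other user needs one.

Our bounds locate this threshold up to a factor $d^\gamma$, and the constants deteriorate quickly as $\gamma\to0$. We do not know whether the gap can be made polylogarithmic. Algorithm 1 takes exponential time, and its statistical term is essentially that of local learning. It would be useful to attain the same storage efficiently and with the pooled term $GB/\sqrt{Nn}$. For linear predictors, the exact cost below the threshold remains open.

## Appendix A. Proofs of Main Results

Matrix norms are operator norms, and logarithms are natural. We use four standard facts.

**(F1)** For a standard Gaussian vector $\Gamma$ and a smooth function $\varphi>0$, we have $\operatorname{Ent}\varphi(\Gamma)\le\frac12\mathbb E[\|\nabla\varphi(\Gamma)\|^2/\varphi(\Gamma)]$ (Gross, 1975).

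**(F2)** Let two random variables have mutual information $I$. An event of probability at most $e^{-k}$ under the product of their marginals has probability at most $(I+\log2)/k$ under their joint law. This follows from data processing for relative entropy.

**(F3)** Let $Z$ be Gaussian in $\mathbb R^k$ with covariance $\varsigma^2I$ and any mean. For every $\lambda>0$,

$$
\Pr[\|Z\|\le t]\le e^{\lambda t^2/2}\,\mathbb Ee^{-\lambda\|Z\|^2/2}\le e^{\lambda t^2/2}(1+\lambda\varsigma^2)^{-k/2}.
$$

**(F4)** A vector with law $\mathcal N(0,I_k/k)$ has norm at most $2$ with probability at least $1-e^{-k/2}$. A $k\times k$ matrix with independent $\mathcal N(0,1/k)$ entries has norm at most $3$ with probability at least $1-e^{-k/2}$.

### A.1 Proof of Theorem 4.1 (upper bound)

**Privacy.** One user changes $\mathrm{rej}(w)$ by at most $1$, so step 3 is $\epsilon$-DP.

**Storage.** Let $w^*$ be the shared minimizer and $w^\circ$ its nearest net point. For a user who shares $w^*$, the gradient $\nabla\hat f_i(w^*)$ is an average of $n$ independent centered vectors of norm at most $G$. By McDiarmid's inequality, its norm is at most $G(1+\sqrt{2\log N})/\sqrt n$ with probability at least $1-1/N$. In that case, convexity gives

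$$
\hat f_i(w^\circ)-\min_{\mathbb B}\hat f_i\le\beta GB+2B\|\nabla\hat f_i(w^*)\|\le\Delta.
$$

Hence $\mathbb E\,\mathrm{rej}(w^\circ)\le N_0+1$. The expected score of the exponential mechanism exceeds the minimum by at most $2\log|\mathcal N|/\epsilon$. An index into $\mathcal N$ takes at most $\lceil d\log_2(3/\beta)\rceil\le3d\log(3/\beta)$ bits.

**Accuracy.** Let $v_i^*\in\mathbb B$ minimize $f_i$, and put $Z(w)=(f_i-\hat f_i)(w)-(f_i-\hat f_i)(v_i^*)$. For each fixed $w\in\mathbb B$, we have $\mathbb E|Z(w)|\le2GB/\sqrt n$.

Replacing the data of user $i$ by an independent copy changes the probability of each output by a factor at most $e^\epsilon$. The published $w$ therefore satisfies $\mathbb E|Z(w)|\le2eGB/\sqrt n$. If the user accepts $w$, its excess risk is at most $\Delta+|Z(w)|$.

The rounded SGD output has expected excess risk at most $GB/\sqrt n+\beta GB$. Excess risks are nonnegative, so adding the bounds for the two cases proves the claim. ∎

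### A.2 The hard instance

The construction takes integers $H\ge0$ and $q,m\ge1$, and reals $\eta>0$ and $\kappa\ge2$. Define

$$
d_h=m\,(q(H+1))^h,\qquad b_0=m,\qquad b_h=qd_{h-1}\quad(1\le h\le H),
$$

so that $b_h\ge mq^h$. Also set

$$
s=\Big\lfloor\eta\sqrt{\tfrac{m}{20\kappa}}\Big\rfloor,\quad
\rho=2(2\sqrt q)^H,\quad
\bar a=1+3H,\quad
D=(200H)^H,\quad
\tau=\tfrac1{20}(6D)^{-H}.
$$

When $H=0$, we take $D=1$, so $\tau=1/20$.

**Coordinates.** Take a complete $q$-ary tree of height $H$. A node $\nu$ of height $h$ has a set of $d_h$ coordinates of $\mathbb R^{d_H}$, and $v_\nu$ denotes the restriction of $v$ to them.

For $h\ge1$, the vector $v_\nu$ consists of $H+1$ blocks of length $b_h$, numbered $0,\dots,H$. Block $0$ is the concatenation of the vectors of the $q$ children. The other blocks are new coordinates.

**Secrets.** For $H>0$, let $\sigma=1/(6H)$. Let $\mathcal U_b$ be the law of a matrix with $(H+1)\times(H+1)$ blocks of size $b\times b$ that has:

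- identity blocks on the diagonal;
- zero blocks above the diagonal;
- independent $\mathcal N(0,\sigma^2/b)$ entries in the blocks below the diagonal.

Each leaf $\nu$ has a secret $\mu^\nu\sim\mathcal N(0,I_m/m)$. Each node $\nu$ of height $h\ge1$ has a secret $T^\nu\sim\mathcal U_{b_h}$. We denote its block rows by $T^\nu_0,\dots,T^\nu_H$.

**Views.** Each leaf has $s$ *agents*, who will later be replicated into users. Let $\nu_0,\dots,\nu_H$ be the path from the leaf of agent $i$ to the root. The agent sees

$$
\hat\mu_i=\mu^{\nu_0}+\eta\zeta_i,\qquad Y_i^{\nu_h}=W_i^{\nu_h}\Lambda T^{\nu_h}\quad(1\le h\le H).
$$

Here $\zeta_i\sim\mathcal N(0,I_m/m)$, $W_i^{\nu_h}\sim\mathcal U_{b_h}$, and $\Lambda=\operatorname{diag}(I,qI,\dots,q^HI)$. All secrets and noise variables are independent. The views define an affine map and a convex set:

$$
R_i(v)=\big(v_{\nu_0}-\hat\mu_i,\ q^{-H}Y_i^{\nu_1}v_{\nu_1},\ \dots,\ q^{-H}Y_i^{\nu_H}v_{\nu_H}\big),
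\qquad
K_i=\{v:\|R_i(v)\|\le\tau\}.
$$

**Proposition A.1.** *Let $H=0$ or $H\ge3$. There is a constant $C_H$ with the following property. Suppose that $m\ge C_H$, $s\ge1$ and $\eta\le\tau/6$. If $H>0$, suppose also that $q\ge C_H$, $m\ge q^5$ and $\eta\ge1/q$. Then there is an event $\mathcal E$ of probability at least $15/16$ such that:*

*(a) On $\mathcal E$, every $R_i$ is $\bar a$-Lipschitz, every $K_i$ lies in the ball of radius $3q^H$, and some $w^*$ with $\|w^*\|\le\rho$ satisfies $\|R_i(w^*)\|\le3\eta$ for all $i$.*

*(b) Let $O$ be a list of at most $e^{b_H/8}$ points from a fixed countable subset of $\mathbb R^{d_H}$. Suppose that it is computed from the views by an algorithm that is $(\kappa/2,d_H^{-2})$-DP with respect to each agent. Then, for every agent $i$,*

$$
\Pr[\mathcal E\text{ and }\operatorname{dist}(K_i,O)\le\tau]\le1/8.
$$

### A.3 Proof of Theorem 4.2 (lower bound)

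Implicit constants depend only on $\gamma$, and $d$ is sufficiently large. Put $\kappa=\log(1/\delta)$ and $g=\lfloor\kappa/(2\epsilon)\rfloor\ge1$.

By group privacy, a change to $g$ users is protected with parameters $g\epsilon\le\kappa/2$ and

$$
\frac{e^{g\epsilon}-1}{e^\epsilon-1}\,\delta\le\frac{\sqrt\delta}{\epsilon}\le d^{-2}. \tag{4}
$$

**Parameters.** Let

$$
H=\lceil5/\gamma\rceil,\quad
J=\min\Big\{d^{1-\gamma},\frac{N^2\epsilon^2}{d\kappa}\Big\},\quad
q=\lfloor J^{1/H}\rfloor,\quad
\eta=\tau/6.
$$

Suppose first that $q\ge\max\{C_H,6/\tau\}$. Take $m=\lfloor d/(q(H+1))^H\rfloor$. Then $q^H\asymp J$, $d/2\le d_H\le d$, and $m\gtrsim d^\gamma$. Since $q^5\le d^{\gamma(1-\gamma)}$ and $\kappa\le d^{\gamma/2}$, we have $m\ge q^5$ and $s\ge1$. Proposition A.1 therefore applies. The number $M=gsq^H$ satisfies

$$
M\le\sqrt{d\kappa J}/\epsilon\le N,\qquad M\asymp\sqrt{d\kappa J}/\epsilon,\qquad \rho\asymp\sqrt J.
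$$

Otherwise $J\lesssim1$, which forces $N\epsilon\lesssim\sqrt{d\kappa}$. We then use the construction with $H=0$, $q=1$, $m=d$ and $\eta=1/120$, and put $M=\min\{N,gs\}$. Here $M\asymp N$ and $\rho=2$.

In both cases, $M\le N$ and

$$
b_H\gtrsim d,\qquad M\gtrsim\min\{N,d^{1-\gamma}/\epsilon\},\qquad M/\rho\gtrsim\min\{N,\sqrt{d\kappa}/\epsilon\}. \tag{5}
$$

**Losses.** For $t>0$, let

$$
\psi_t(r)=\begin{cases}0,&r\le t,\\ (r-t)^2/(2t),&t\le r\le2t,\\ r-3t/2,&r\ge2t.\end{cases}
$$

The function $z\mapsto\psi_t(\|z\|)$ is the Moreau envelope of the distance to a ball. It is therefore convex, $1$-Lipschitz and $1/t$-smooth.

For $v\in\mathbb R^d$, let $v'$ be $\rho/B$ times the first $d_H$ coordinates of $v$. Assign $M$ *active* users to the agents, with at most $g$ users per agent. Every sample of a user assigned to agent $i$ is the loss

$$
v\mapsto\frac{GB}{\rho\bar a}\,\psi_{\tau/2}\big(\|R_i(v')\|\big). \tag{6}
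$$

If $R_i$ is not $\bar a$-Lipschitz, use the zero loss instead. All other users have the zero loss.

These losses are $G$-Lipschitz and $O(G\sqrt d/B)$-smooth. The data of an active user depend only on the views of its agent. On $\mathcal E$, Proposition A.1(a) and $3\eta\le\tau/2$ give a point of $\mathbb B$ at which all losses vanish, so the instance is homogeneous.

**Risk.** Fix an active user, assigned to agent $i$. List the vectors $v'$ for all models $v$ that this user can decode from the public message and a string of length at most $cd$. Round them to the grid $(\tau/\sqrt{d_H})\mathbb Z^{d_H}$, which moves each by at most $\tau/2$.

For small $c$, this list has at most $2^{cd+1}\le e^{b_H/8}$ points. By (4), it satisfies the hypothesis of Proposition A.1(b). Thus, with probability at least $3/4$, the event $\mathcal E$ holds and none of these models has $v'\in K_i$.

By (3) and (5), for small $c$, the expected number of users who have longer strings while $\mathcal E$ holds is at most $M/4$. So the expected number of active users whose model has $v'\notin K_i$ while $\mathcal E$ holds is at least $M/2$.

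By (6), each such user has excess risk at least $GB\tau/(4\rho\bar a)$. Some instance in $\mathcal E$ therefore has excess risk at least

$$
\frac{GB\,\tau M}{8\bar a\rho N},
$$

and (5) completes the proof. ∎

For real-valued adapters, only the list changes. The available vectors $v'$ form an affine subspace of dimension at most $cd/\log d$. Intersect it with the ball of radius $3q^H\le3d$, which contains $K_i$ on $\mathcal E$. Take a $\tau/2$-net of the intersection and round it as above. For small $c$, the result again has at most $e^{b_H/8}$ points.

### A.4 Proof of Proposition A.1 (private lists miss the users' sets)

Let $\mathcal E$ be the event that all $\mu^\nu$ and $\zeta_i$ have norm at most $2$, and all random blocks of all $T^\nu$ and $W_i^\nu$ have norm at most $3\sigma$. This involves $O_H(m^{1+H/5})$ conditions. By (F4), each fails with probability at most $e^{-m/2}$, so $\Pr[\mathcal E]\ge15/16$ when $C_H$ is large.

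On $\mathcal E$, summing over the $H$ block subdiagonals shows that each $T^\nu$ and each $W_i^\nu$ is within $3\sigma H=1/2$ of the identity. These matrices thus have norm at most $3/2$, and their inverses have norm at most $2$.

**Part (a).** The Lipschitz constant of $R_i$ is at most $1+\frac94H\le\bar a$.

Define $w^*$ from the leaves upwards. At a leaf, let $w^*_\nu=\mu^\nu$. At an internal node, let $z$ be the concatenation of the children's vectors, and put

$$
w^*_\nu=(T^\nu)^{-1}(z,0,\dots,0).
$$

Block $0$ of this vector is $z$, so the definition is consistent. Its norm is at most $2\|z\|$, and induction gives $\|w^*\|\le\rho$. Moreover, $Y_i^\nu w^*_\nu=W_i^\nu(z,0,\dots,0)$ has norm at most $\frac32\rho$. Hence

$$
\|R_i(w^*)\|\le2\eta+3H2^Hq^{-H/2}\le3\eta.
$$

The last step is trivial when $H=0$. When $H\ge3$, it uses $\eta\ge1/q$ and $q\ge C_H$.

If $v\in K_i$, then $\|\Lambda T^{\nu_h}v_{\nu_h}\|\le2\tau q^H$ for $1\le h\le H$. Taking the last block, using the bound at the root, and using the first component of $R_i$ gives

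$$
\|T_H^{\nu_h}v_{\nu_h}\|\le2\tau,\qquad \|v\|\le3q^H,\qquad \|v_{\nu_0}-\mu^{\nu_0}\|\le\tau+2\eta. \tag{7}
$$

When $H=0$, the middle bound follows from the last one.

**Part (b).** Fix agent $i$, and let $e_h=(6D)^{H-h}\tau$. We construct lists $\mathcal L_h\subset\mathbb R^{d_h}$ of size at most $e^{b_h/8}$, for $h=H,\dots,0$. Each $\mathcal L_h$ is determined by $O$ and the secrets of $\nu_{h+1},\dots,\nu_H$.

Start with $\mathcal L_H=O$. For $h\ge1$, apply Lemma A.2 below to $\nu_h$ and $\mathcal L_h$ with $t=4e_h$, obtaining a subspace $V$. If $\dim V\ge2^Hq^{h+3}$, declare failure and let $\mathcal L_{h-1}$ be empty.

Otherwise, take a $\tau$-net of the ball of radius $3q^H$ in $V$. Restricting its points to the coordinates of $\nu_{h-1}$ gives $\mathcal L_{h-1}$. For large $q$,

$$
\log|\mathcal L_{h-1}|\le2^Hq^{h+3}\log(9q^H/\tau)\le q^{h+4}/8\le b_{h-1}/8.
$$

The probability that $\mathcal E$ holds and some step fails is at most $4H^2/q\le1/16$.

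Now suppose that $\mathcal E$ holds, no step fails, and some $v\in K_i$ is within $\tau$ of $O$. We claim that $\operatorname{dist}(v_{\nu_h},\mathcal L_h)\le e_h$ for every $h$. This holds for $h=H$.

If $z\in\mathcal L_h$ is within $e_h$ of $v_{\nu_h}$, then (7) gives

$$
\|T_H^{\nu_h}z\|\le2\tau+\tfrac32e_h\le4e_h.
$$

By Lemma A.2, block $0$ of $v_{\nu_h}$ is within $(4D+1)e_h$ of $V$. Its projection onto $V$ has norm at most $3q^H$. So this block is within $(4D+1)e_h+\tau\le e_{h-1}$ of the net, which proves the claim for $h-1$.

At the leaf, we obtain

$$
\operatorname{dist}(\mu^{\nu_0},\mathcal L_0)\le e_0+\tau+2\eta\le1/5. \tag{8}
$$

It remains to bound the probability of (8). Condition on all secrets and noise variables except $\mu^{\nu_0}$ and the vectors $\zeta$ of the $s$ agents at that leaf. The list $\mathcal L_0$ is then a function of $O$. Lemma A.3 below, with $\Gamma=\sqrt m\,\mu^{\nu_0}$, $a=1/\eta$ and $p=d_H^2$, gives

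$$
I(O;\mu^{\nu_0})\le s^2\kappa/\eta^2\le m/20.
$$

If $O$ and $\mu^{\nu_0}$ were independent, (F3) with $\lambda=25m$ would bound the probability of (8) by

$$
e^{m/8}\,e^{m/2}\,26^{-m/2}\le e^{-7m/8}.
$$

By (F2), its actual probability is at most $(m/20+\log2)/(7m/8)$, which is at most $1/16$ for large $m$. Adding the failure probability proves (b). ∎

**Lemma A.2 (One node shortens the list).** *In the setting of Proposition A.1(b), let $\nu$ have height $h\ge1$, and let $t>0$. Let $\mathcal L\subset\mathbb R^{d_h}$ be a list of at most $e^{b_h/8}$ points, determined by $O$ and the secrets of the strict ancestors of $\nu$. There is a subspace $V\subset\mathbb R^{b_h}$, determined by $\mathcal L$ and $T^\nu$, such that:*

- *every $z\in\mathcal L$ with $\|T^\nu_Hz\|\le t$ has its block $0$ within $Dt$ of $V$;*
- *$\Pr[\mathcal E\text{ and }\dim V\ge2^Hq^{h+3}]\le4H/q$.*

*Proof.* Write $T=T^\nu$, $W_i=W_i^\nu$ and $b=b_h$. Call a sequence of vectors *$t$-independent* if each term is at distance more than $t$ from the span of its predecessors. For $0\le j\le H$, put

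$$
t_j=(200H)^{H-j}t,\qquad r_j=2^{H-j}q^{h+3}.
$$

Since $b\ge q^{h+5}$ and $q$ is large, we have $r_0\le b/2$.

Among the $z\in\mathcal L$ with $\|T_Hz\|\le t$, greedily select a maximal sequence whose blocks $T_0z$ are $t_0$-independent. Let $V$ be the span of these blocks. Since $t_0=Dt$, maximality gives the first property.

For $0\le j<H$, let $\mathcal B_j$ be the event that some sequence $z^1,\dots,z^{r_j}$ in $\mathcal L$ has both of the following properties:

- $(T_jz^k)_k$ is $t_j$-independent;
- $(T_{j+1}z^k)_k$ has no $t_{j+1}$-independent subsequence of length $r_{j+1}$.

Suppose that no $\mathcal B_j$ occurs and $\dim V\ge r_0$. Passing to subsequences $H$ times produces a selected $z$ with $\|T_Hz\|>t$, a contradiction. It therefore suffices to prove $\Pr[\mathcal E\cap\mathcal B_j]\le4/q$ for each $j$.

*Step 1: isolate the link between rows $j$ and $j+1$.* Write $T_j=\Sigma U$, where $\Sigma=(T_jT_j^\top)^{1/2}$ and $U$ has orthonormal rows. Since $T_j$ contains an identity block, $\Sigma\succeq I$.

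The rows of $U$ are supported on blocks $0,\dots,j$, where the entries of $T_{j+1}$ are independent Gaussians. Hence

$$
T_{j+1}=T^\perp+\frac{\sigma}{\sqrt b}\,\Gamma U,\qquad T^\perp=T_{j+1}(I-U^\top U),
$$

where $\Gamma$ is a standard Gaussian $b\times b$ matrix, independent of $T^\perp$ and of the other block rows.

Let $T^\circ$ be $T$ with row $j+1$ replaced by $T^\perp$. Condition on:

- the matrix $T^\circ$;
- all blocks of the matrices $W_i$ outside block column $j$;
- all secrets and noise variables of the other nodes, including the leaves.

The list $\mathcal L$ is now a function of $O$. We may assume that $\|T_j\|\le3/2$ and that block column $j+1$ of every $W_i$ has norm at most $3/2$. These conditions are determined by the conditioning and are implied by $\mathcal E$.

*Step 2: the message carries little information about $\Gamma$.* Let $\Phi$ be the block matrix whose only nonzero block is $\frac\sigma{\sqrt b}\Gamma\Sigma^{-1}$, in position $(j+1,j)$. Then $T=(I+\Phi)T^\circ$ and $\Lambda\Phi=q\Phi\Lambda$, so

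$$
Y_i^\nu=W_i(I+q\Phi)\,\Lambda T^\circ.
$$

The matrices $W_i(I+q\Phi)$ and $W_i$ differ only in block column $j$, in rows $j+1,\dots,H$. These are exactly the random blocks of that column. Consequently, the view of agent $i$ is a fixed function of

$$
X_i=q\,Q_i\,\Gamma\,\Sigma^{-1}+Z_i.
$$

Here $Q_i$ consists of rows $j+1,\dots,H$ of block column $j+1$ of $W_i$. The $Z_i$ are independent standard Gaussian matrices, independent of $\Gamma$, with at most $Hb^2\le d_H^2$ entries.

The map $\Gamma\mapsto qQ_i\Gamma\Sigma^{-1}$ has norm at most $3q/2$ with respect to the Frobenius norm. There are $sq^h$ agents below $\nu$, and the views of all other agents are fixed. Lemma A.3 gives

$$
I(O;\Gamma)\le\tfrac94q^2\,(sq^h)^2\kappa\le mq^{2h+2}. \tag{9}
$$

*Step 3: under independence, $\mathcal B_j$ is very unlikely.* Suppose that $\Gamma$ is independent of $O$, and fix a sequence $(z^k)$ in $\mathcal L$ for which $(T_jz^k)$ is $t_j$-independent. Since $\|\Sigma\|\le3/2$, the sequence $(Uz^k)$ is $\frac23t_j$-independent.

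Reveal the vectors $\Gamma Uz^1,\Gamma Uz^2,\dots$ in order. Given the first $k-1$ of them, the vectors $T_{j+1}z^1,\dots,T_{j+1}z^{k-1}$ are fixed. The vector $T_{j+1}z^k$ is then Gaussian with covariance $\varsigma^2I_b$, where $\varsigma\ge2\sigma t_j/(3\sqrt b)$.

Say that step $k$ *fails* if this vector is within $t_{j+1}$ of the span of the earlier ones. The orthogonal complement of that span has dimension at least $b/2$. Apply (F3) in the complement with $\lambda=b/t_{j+1}^2$. We have

$$
\lambda\varsigma^2\ge\tfrac49(200/6)^2\ge e^6,
$$

so each step fails with conditional probability at most $e^{b/2}e^{-3b/2}=e^{-b}$.

The steps that do not fail form a $t_{j+1}$-independent subsequence. A sequence witnessing $\mathcal B_j$ must therefore fail in at least $r$ of its $2r$ steps, where $r=r_{j+1}$. A union bound over sequences and over sets of failed steps bounds the probability of $\mathcal B_j$ under independence by

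$$
e^{2rb/8}\,4^r\,e^{-rb}\le e^{-rb/2}\le\exp(-mq^{2h+3}/2).
$$

By (9) and (F2), its actual conditional probability is at most

$$
\frac{mq^{2h+2}+\log2}{mq^{2h+3}/2}\le\frac4q.
$$

Averaging over the conditioning completes the proof. ∎

**Lemma A.3 (Information in a private message).** *Let $\Gamma,Z_1,\dots,Z_u$ be independent standard Gaussian vectors, with each $Z_i$ of dimension at most $p$, where $p\ge2$. Let $X_i=F_i\Gamma+Z_i$ for fixed linear maps with $\|F_i\|\le a$. Suppose that a countably valued $O$ is computed from $(X_i)$ by a $(\kappa/2,1/p)$-DP algorithm, where $\kappa\ge2$. Then*

$$
I(O;\Gamma)\le a^2u^2\kappa.
$$

*Proof.* Let $\varphi_o(y)=\Pr[O=o\mid\Gamma=y]$. This function is smooth, and it is either positive everywhere or identically zero. In the first case, differentiating the Gaussian density gives

$$
\nabla\log\varphi_o(y)=\sum_iF_i^\top\,\mathbb E[Z_i\mid O=o,\Gamma=y].
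$$

Since $I(O;\Gamma)=\sum_o\operatorname{Ent}\varphi_o(\Gamma)$, (F1) and Cauchy–Schwarz yield

$$
I(O;\Gamma)\le\frac{a^2u}2\sum_i\mathbb E\big\|\mathbb E[Z_i\mid O,\Gamma]\big\|^2. \tag{10}
$$

Fix $\Gamma$ and $i$, and write $\delta'=1/p$. Let $\pi_z$ be the law of $O$ given $Z_i=z$. By privacy, the measure $\min\{\pi_z,e^{\kappa/2}\pi_0\}$ has mass at least $1-\delta'$. Normalizing it gives probability measures $\pi_z'$ and $\pi_z''$ with

$$
\pi_z=(1-\delta')\pi'_z+\delta'\pi''_z,\qquad \pi'_z\le\frac{e^{\kappa/2}}{1-\delta'}\,\pi_0.
$$

Generate $O$ by first drawing a flag $\chi\sim\mathrm{Bernoulli}(\delta')$, independent of $Z_i$, that selects the component. The domination by $\pi_0$ gives

$$
I(Z_i;O\mid\chi=0)\le\frac\kappa2+\log\frac1{1-\delta'}.
$$

The squared norm of the mean of any law is at most twice its relative entropy with respect to the standard Gaussian. Apply this to the posterior of $Z_i$ when $\chi=0$, and use $\mathbb E\|Z_i\|^2\le p$ when $\chi=1$. By Jensen's inequality,

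$$
\mathbb E\|\mathbb E[Z_i\mid O]\|^2
\le\mathbb E\|\mathbb E[Z_i\mid O,\chi]\|^2
\le2(1-\delta')\Big(\frac\kappa2+\log\frac1{1-\delta'}\Big)+\delta'p
\le\kappa+2\delta'+1\le2\kappa.
$$

Substituting into (10) proves the lemma. ∎

### A.5 Proof of Theorem 5.1 (linear predictors)

We modify the proof in Appendix A.3. Since $N\ge d/\epsilon$ and $\kappa\le d^{\gamma/2}$, we have $J=d^{1-\gamma}$, so the first choice of parameters applies.

The maps $R_i$ take values in $\mathbb R^p$, where $p=\sum_hd_h\asymp d$. We now take $\eta=\tau/(60\sqrt{\log p})$. The hypotheses of Proposition A.1 still hold for large $d$. Since $\kappa\ge4\log d$, the number of active users satisfies

$$
N\ge M=gsq^H\gtrsim\sqrt{dJ}/\epsilon\ge d^{1-\gamma}/\epsilon.
$$

Draw $p^2$ uniform unit vectors $\phi_k\in\mathbb R^p$, independently of each other and of everything else. With probability $1-o(1)$,

$$
\frac1{p^2}\sum_k|\langle\phi_k,z\rangle|\ge\frac{\|z\|}{2\sqrt p}\quad\text{for all }z. \tag{11}
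$$

Indeed, for a unit vector $z$, the left side has mean at least $\sqrt{2/(\pi p)}$. Symmetrization and contraction bound its expected uniform deviation over the sphere by $4/p$, and Markov's inequality gives (11).

For each fixed $z$, spherical concentration gives

$$
\Pr\Big[|\langle\phi_k,z\rangle|>\|z\|\sqrt{8\log p/p}\Big]\le2p^{-4}.
$$

There are at most $p$ agents, and $\|R_i(w^*)\|\le3\eta$ on $\mathcal E$. So, conditionally on $\mathcal E$ and with probability $1-o(1)$,

$$
|\langle\phi_k,R_i(w^*)\rangle|\le t:=\frac{\tau}{6\sqrt p}\quad\text{for all }i,k. \tag{12}
$$

Let $\mathcal E'$ be the intersection of $\mathcal E$, (11) and (12). It has probability at least $7/8$.

A user assigned to agent $i$ draws each sample by choosing $k$ uniformly, with loss

$$
v\mapsto\frac{GB}{\rho\bar a}\,\psi_t\big(|\langle\phi_k,R_i(v')\rangle|\big).
$$

To see that this is a linear model, write $R_i(z)=A_iz+R_i(0)$ and $\omega=B/(\rho\bar a)$. The loss equals $G\psi_{\omega t}(|x^\top v-y|)$, where

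$$
x=A_i^\top\phi_k/\bar a\ \ \text{(padded with zeros)},\qquad y=-\omega\langle\phi_k,R_i(0)\rangle.
$$

Users with $\|A_i\|>\bar a$ and inactive users receive $x=0$ and $y=0$. Thus $\|x\|\le1$ always, and the losses are $G$-Lipschitz and $O(Gd/B)$-smooth.

On $\mathcal E'$, the instance is homogeneous by (12). By (11) and $\psi_t(r)\ge r-3t/2$, any model with $v'\notin K_i$ has excess risk at least

$$
\frac{GB}{\rho\bar a}\cdot\frac{\tau}{4\sqrt p}\gtrsim\frac{GB}{\sqrt{dJ}}.
$$

Given the vectors $\phi_k$, each user's samples are generated from the views of its agent alone. The group privacy bound (4) and Proposition A.1(b) therefore apply as before. Since $\Pr[\mathcal E']-1/8\ge3/4$, the counting argument of Appendix A.3 shows that the expected number of active users with $v'\notin K_i$ while $\mathcal E'$ holds is at least $M/2$. Some homogeneous instance thus has excess risk at least a constant multiple of

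$$
\frac MN\cdot\frac{GB}{\sqrt{dJ}}\gtrsim\frac{GB}{N\epsilon}.\qquad∎
$$
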